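\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}

\title{A polynomial lower bound for perimeter surveillance\\ with inertial tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the perimeter surveillance algorithm of Kingston, Beard, and Holt, $n$ drones patrol a unit interval at unit speed and share their estimates of the borders and of the number of drones when they meet. The algorithm was meant to synchronize in a time independent of $n$. Avigad and van Doorn proved that it does so once the estimates are correct, and left open how long the estimates can stay wrong.

We show that they can stay wrong for a polynomially long time. For all large $n$ there is a start configuration from which the drones are neither correctly informed nor synchronized at time $n^{1/31}/500$. The construction uses very large initial estimates, and it resolves a choice that the algorithm leaves open: when three drones meet inside the middle one's estimated interval, the middle one keeps its direction. Time $n+3$ always suffices. We also give a small change to the algorithm under which the originally claimed constant bounds hold.
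\end{abstract}

\section{Introduction}

Kingston, Beard, and Holt \cite{kbh} proposed a decentralized algorithm by which a team of drones divides a line segment into equal parts and patrols it. The segment and the team may change, so each drone carries estimates of where the borders are and of how many drones lie on either side of it. Once the changes stop, there is a first phase, in which correct estimates spread through the team, and a second, in which the drones settle into their intervals. Taking the time to cross the segment as the unit, Kingston et al.\ claimed bounds of 3 and 2 on these phases, whatever the number of drones.

Davis, Humphrey, and Kingston \cite{dhk} refuted the first bound with a model checker, which found three drones that need time $3+1/2$. Avigad and van Doorn \cite{avd} proved the second bound in the sharp form $2-1/n$, and their proof was mechanized by Greve, Davis, and Humphrey \cite{gdh}. Avigad and van Doorn also raised the lower bound on phase 1 to $4-1/n$. They observed that the drones might conceivably keep regrouping and shuttle across the segment many times, and they proved an algebraic result aimed at excluding this. We know of no published lower bound on phase 1 that exceeds 4.

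We show here that the shuttling can happen, and that it can be repeated polynomially many times. The algorithm allows a drone in the middle of a group to escort either of its neighbors, and our example needs only that the middle drone of three does not turn around. So the algorithm as specified admits no constant upper bound, and indeed no bound of the form $n^{o(1)}$.

Section~\ref{sec:problem} describes the model and states the results. Section~\ref{sec:upper} proves a linear upper bound, and a constant bound for a modified algorithm. The lower bound occupies Sections~\ref{sec:cluster} to~\ref{sec:lower}.

\section{The problem}
\label{sec:problem}

We use the model of \cite[Section 2]{avd}. Drones $1,\dots,n$, numbered from left to right, move at unit speed in $[0,1]$. Each has a left estimate $(a,\ell)$ and a right estimate $(b,m)$, saying that the borders are at $a$ and $b$ and that there are $\ell$ drones to its left and $m$ to its right. The counts are arbitrary nonnegative integers, and $a$ and $b$ need not lie in $[0,1]$. We assume that initially $a<b$ and the drone is in $[a,b]$.

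It helps to record the estimates of drone $i$ as two points in the plane,
\[
A=(i-1-\ell,\ a),\qquad B=(i+m,\ b).
\]
Passing an estimate to a neighbor and adjusting the count then amounts to copying the point. The correct estimates are $(0,0)$ and $(n,1)$. Let $c(h;A,B)$, or just $c(h)$, be the height at abscissa $h$ of the line through $A$ and $B$. A drone holding $A$ and $B$ believes that $c(h)$ is the common endpoint of the intervals of drones $h$ and $h+1$.

Drones are \emph{together} if they have the same position and direction, and a \emph{block} is a maximal set of drones that are together. The drones in a block share their estimates. There are three kinds of events.
\begin{itemize}
\item A block that reaches a border adopts the correct estimate for that side and turns around.
\item When two blocks meet, all their drones adopt the left estimate of the left block and the right estimate of the right block.
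\item A block reaches the common endpoint of two of its drones.
\end{itemize}
After an event of the last two kinds at position $x$, each pair $h,h+1$ taking part goes left if $c(h)<x$, goes right if $c(h)>x$, and moves apart if $c(h)=x$.

These instructions conflict if drones $h-1$, $h$, and $h+1$ all take part and $c(h-1)<x<c(h)$. We call this a \emph{tie}. The model allows drone $h$ to go either way, and Avigad and van Doorn point out that the strongest upper bound would cover both choices. Say that tie-breaking is \emph{inertial} if, in every tie involving exactly three drones, the middle one keeps its direction. Other ties may be broken arbitrarily. A tie among three drones arises when a pair meets a single drone, and inertia says that the two drones that have just met head for their common endpoint. It is therefore what one gets by applying the rule for a meeting literally.

The drones are \emph{synchronized} at time $\tau$ if from then on each drone $i$ stays in $[(i-1)/n,\,i/n]$. Our main result is the following.

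\begin{theorem}
\label{thm:main}
Suppose that tie-breaking is inertial. For every sufficiently large $n$, there is a start configuration, with $a\le 0$ and $b\ge 1$ for every drone, such that at time $n^{1/31}/500$ some drone has an incorrect estimate and the drones are not synchronized.
\end{theorem}

We have not tried to optimize the exponent. The initial estimates we use are superpolynomially large in $n$.

Avigad and van Doorn proved that drones that start with correct estimates are synchronized by time $2-1/n$ \cite[Theorem 2.1]{avd}. The next theorem is a routine consequence of their work. We include it to show that polynomial growth is the worst that can happen.

\begin{theorem}
\label{thm:linear}
However ties are broken, all estimates are correct by time $n+1$, and the drones are synchronized by time $n+3$.
\end{theorem}

The delay in Theorem~\ref{thm:main} comes from drones that have just learned something and are then escorted the wrong way. Define the \emph{modified algorithm} by adding one overriding rule: if the rightmost drone in an event has just changed its left estimate, it goes right, and if the leftmost has just changed its right estimate, it goes left.

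\begin{theorem}
\label{thm:repair}
In the modified algorithm, however ties are broken, all estimates are correct by time $3$, and the drones are synchronized by time $5$.
\end{theorem}

\section{Upper bounds on phase 1}
\label{sec:upper}

The following facts can be read off from the rules, since $c(h)$ increases with $h$. We will often use them without comment.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(a)]
\item A drone moving right keeps its left estimate. It turns only at the right border or at the position of its right neighbor. If it is together with that neighbor, it remains so until it turns. The same holds with left and right exchanged.
\item If drone $i$ leaves an event at $x$ moving right, then $x\le c(i)$. If it leaves moving left, then $x\ge c(i-1)$.
\item If drones $i$ and $i+1$ are moving right together at $x$, then $x\le c(i)$. If they are moving left together, then $x\ge c(i)$.
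\end{enumerate}
Part (a) also holds for the modified algorithm.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We argue as in \cite[Lemma 3.5]{avd}. While drones $i$ and $i+1$ are apart, the first moves left and then right, and the second moves right and then left. Between them they cover a distance of at most 2 before they meet. So they share a position at least once in every unit of time. Drone 1 reaches the left border by time 2, and by induction drones $1,\dots,i$ have the correct left estimate from time $i+1$ on. The right estimates are symmetric, and the bound on phase 2 gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Call drone $i<n$ a \emph{messenger} if its left estimate differs from that of drone $i+1$. We claim that after time 1 every messenger is moving right. A messenger $i$ that is moving left at such a time has turned left at some point, so there was a last time at which it shared a position with $i+1$. Their left estimates agreed then, and that of $i+1$ has not changed since. Hence $i$ changed its left estimate at a later event, in which it was the rightmost drone. It then went right, and it cannot have turned since, a contradiction.

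Drone 1 has the correct left estimate by time 2. After that, a drone can become a messenger only at a meeting in which another messenger takes part. So any messenger can be traced back to time 2 along a path that moves right at unit speed, and there are none after time 3. All left estimates then agree with that of drone 1. The right estimates are symmetric. From then on the new rule never applies, and the bound on phase 2 finishes the proof.
\end{proof}

\section{A cluster that stays in place}
\label{sec:cluster}

We now return to the original algorithm, with inertial tie-breaking. As in \cite{dhk,avd}, we use groups that separate and re-form before correct information can pass through them. The difficulty is to keep this going, and our configuration has three parts for that purpose. We describe its left half.

In the middle of the interval, a \emph{cluster} of triples oscillates in place. It sends out a dense stream of drones carrying fresh incorrect estimates. A large block shuttles between the cluster and the border, sweeping up this stream and letting only a trickle through. Near the border is a \emph{reserve} of left estimates, the last of which is the correct one. The trickle is just enough to keep escorting these estimates back to where they started. Each round trip of the large block uses up one of them.

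All asymptotic notation refers to $n\to\infty$ and is uniform in the other indices. Set
\begin{gather*}
N=\lfloor n/2\rfloor,\quad \mu=\lfloor N^{1/31}\rfloor,\quad P=\mu^2,\quad K=\mu^3,\quad R=\lfloor \mu/200\rfloor,\quad \eta=\mu^{-11},\\
L=K+1+\lceil \eta^{-1}\ln N\rceil,\qquad S=RL-1,\qquad \eps=1/(2S).
\end{gather*}
Then $S=O(\mu^{12}\log\mu)$, so that
\begin{equation}
\label{eq:sizes}
K\mu^{-16}=o(\eps),\qquad P=o(S),\qquad S=o(\eta N).
\end{equation}
We stretch space and time by the factor $P$, so the interval is now $[0,P]$. For a point with time $\tau$ and position $x$, write $u=\tau-x$ and $v=\tau+x$. Neither quantity decreases along the path of a drone. A drone moving right keeps $u$ fixed, and a drone moving left keeps $v$ fixed.

For $-S\le s\le S$, let drones $N+3s+1$, $N+3s+2$, and $N+3s+3$ start together at $P/2+\eps s$, moving right, with estimates $A_s$ and $B_s$. In Section~\ref{sec:estimates} we choose these so that, whenever $0\le k=t-s\le K$ and $0\le h\le n$,
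\begin{equation}
\label{eq:cluster}
c(h;A_s,B_t)=h-N-3s-\frac{8k+4}{5}+X(s,t)+O(\mu^{-16}),
\end{equation}
where
\begin{equation}
\label{eq:X}
X(s,t)=P/2+\eps s+o(1),\qquad X(s+1,t+1)-X(s,t)=\eps+O(\mu^{-16}).
\end{equation}

Let $d_0,\dots,d_4$ be $0,1,2,4,6$, and let $d_{k+5}=d_k+8$. \emph{Team} $(s,t)$, of \emph{generation} $k=t-s$, consists of drones $J+1,J+2,J+3$, where $J=N+3s+d_k$. The plan is that this team holds $A_s$ and $B_t$ and breaks into a left part and a right part at a point $Z(s,t)$ of space-time. The left part goes on to join team $(s-1,t)$, and the right part joins team $(s,t+1)$. The table gives the details. Positions are relative to $X(s,t)$ and accurate to $o(1)$, and the endpoints are computed from (\ref{eq:cluster}). The sizes of the arriving and departing blocks are listed from left to right.
\[
\begin{array}{c|cc|cc|cc}
k \bmod 5 & \text{arrive} & \text{at} & c(J+1) & c(J+2) & \text{depart} & \text{from}\\ \hline
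0 & 1,2 & 0 & 1/5 & 6/5 & 1,2 & 1/5\\
1 & 2,1 & 1/5 & -2/5 & 3/5 & 1,2 & 1/5\\
2 & 2,1 & 1/5 & -1 & 0 & 2,1 & 0\\
3 & 1,2 & 0 & -3/5 & 2/5 & 2,1 & 0\\
4 & 1,2 & 0 & -1/5 & 4/5 & 2,1 & 0
\end{array}
\]
We call this the \emph{schedule}. Teams of generation 0 start already formed. In the rest of this section the cluster is alone on the real line, and we consider only times up to $K/20$.

\begin{lemma}
\label{lem:schedule}
Suppose that parts with no team to join are discarded. Then the cluster follows the schedule, stays at distance less than $1$ from $P/2$, and does not reach generation $K$. The increment $v(Z(s,t+1))-v(Z(s,t))$ is $2/5+o(1)$ for one residue of $t-s$ modulo $5$, and is $o(1)$ for the others. The same is true of $u(Z(s-1,t))-u(Z(s,t))$.
\end{lemma}

\begin{proof}
First, a team that forms as in the table also departs as in the table. In row 0 both endpoints lie to the right, so the team travels right until its first drone leaves at $c(J+1)$. In row 2 both lie to the left, so the team travels left until its last drone leaves at $c(J+2)$. Rows 1, 3, and 4 are ties. The team breaks up at once, and the middle drone keeps the direction of the pair in which it arrived.

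We now show by induction on $k$ that generation $k$ follows the schedule, and that
\begin{equation}
\label{eq:spacing}
u(Z(s,t))-u(Z(s+1,t+1))\quad\text{and}\quad v(Z(s+1,t+1))-v(Z(s,t))
\end{equation}
are both $\eps+O((k+1)\mu^{-16})$. By (\ref{eq:sizes}), they are then $(1+o(1))\eps$.

Suppose this holds for generation $k-1$. Because the differences are positive, the right part from $Z(s,t-1)$ cannot touch the drones of team $(s+1,t)$ before that team breaks up, and symmetrically. The two parts that make up team $(s,t)$ therefore meet at the point with $u=u(Z(s,t-1))$ and $v=v(Z(s+1,t))$, each having traveled $O(\eps)$. These meeting points inherit the differences (\ref{eq:spacing}), which settles rows 1, 3, and 4.

In row 0 the team keeps its value of $u$ and breaks up at $v=u+2c(J+1)$. The values of $c(J+1)$ for adjacent teams differ by $\eps+O(\mu^{-16})$. So if the first difference in (\ref{eq:spacing}) is $\eps+e$, the second is $\eps-e+O(\mu^{-16})$. This also covers $k=0$, where $e=0$. Row 2 is symmetric. Errors in position do not accumulate, since in rows 0 and 2 the break occurs exactly at an endpoint.

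The increments can be read from the table. Five generations take time $2/5+o(1)$, so $K$ generations take longer than $K/20$. Finally, $|\eps s|\le 1/2$.
\end{proof}

The drones that leave the cluster do not really disappear, and later we will also remove pieces of the cluster. To \emph{cut} at $Z(s,t_*)$ is to delete, at that moment, all drones to the left of the break. We regard the initial cluster as cut with $s=-S$ and $t_*=-S-1$.

\begin{lemma}
\label{lem:cut}
Suppose that no parts are discarded, and that the latest cut is at $Z(s,t_*)$. Then the teams $(s',t)$ with $s'\ge s$ still follow the schedule. For each $t>t_*$, a block holding $B_t$ leaves $Z(s,t)$ and travels left without turning, though it may gain and lose drones. The mirror image of this statement also holds.
\end{lemma}

\begin{proof}
Call the block that leaves $Z(s,t)$ \emph{stray} $t$. It holds $A_s$ and $B_t$. It may release its last drone, say $h+1$, at $c(h;A_s,B_t)$. That drone moves right alone until it meets the next block moving left. This is either stray $t+1$, or team $(s,t+1)$ during the leftward trip of row 2. By (\ref{eq:cluster}), the meeting takes place at a position
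\[
x\ge c(h;A_s,B_t)=c(h+1;A_s,B_{t+1})+3/5+o(1).
\]
So drone $h+1$ joins that block at its left end. The block's estimates do not change, and neither does its motion or the point at which its last drone leaves. By induction on events, nothing else happens among the strays, and the schedule is undisturbed. The mirror image is the same, with $2/5$ in place of $3/5$.
\end{proof}

\section{Choosing the estimates}
\label{sec:estimates}

The reserve consists of left estimates $C_0,\dots,C_R$, where $C_R=(0,0)$ is correct. For $0\le r\le R$, put
\[
p_r=-3\mu(R-r),\qquad t_r=-L(R-r).
\]
Thus $t_0=-S-1$, and we need one extra right estimate $B_{t_0}$. For $1\le j<R$, say that $t$ is \emph{marked for round $j$} if $t_{j-1}<t\le t_{j-1}+K$ and $t\equiv t_{j-1}+1 \pmod \mu$.

\begin{lemma}
\label{lem:estimates}
The estimates can be chosen so that (\ref{eq:cluster}) and (\ref{eq:X}) hold, and so that for $t_0\le t\le t_{R-1}$ and $0\le h\le n$ we have
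\[
c(h;C_r,B_t)=h-Y_r(t)+o(1),
\]
where the numbers $Y_r(t)$ have the following properties.
\begin{enumerate}[(i)]
\item If $r\ge 1$ and $t\le t_{r-1}+K$, then $p_r\le Y_r(t)\le p_r+\mu$.
\item If $1\le r<R$ and $t_{r-1}<t\le t_{r-1}+K$, then $Y_r(t)=p_r+\mu$ when $t$ is marked, and $Y_r(t)\le p_r+1$ otherwise.
\item If $1\le r<R$, then $Y_r$ is increasing and at least $p_r$ on $t_{r-1}+K<t\le t_r$, and $Y_r(t)\le N-4S$ for all $t<t_r$.
\item If $r<R$, then $Y_r(t_r)\ge N+4S$.
\end{enumerate}
At the same time we can choose a reserve of right estimates with the mirror-image properties. All estimated left borders are at most $0$, and all estimated right borders are at least $P$.
\end{lemma}

The proof represents estimates by monotone functions, and endpoints by their crossings. This is a limiting form of the descriptions in \cite[Section 5]{avd}, including the one by centers of mass that is credited there to Reid Barton.

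\begin{proof}
Suppose we are given finitely many functions $\alpha(y)=w(y-p)$ and $\beta(y)=w'(q-y)$, with $w,w'>0$. For a large number $\Lambda$, assign to them the points
\[
A=(-f,\,-f-p),\quad f=\lceil\Lambda/w\rceil,\qquad\qquad B=(f',\,f'-q),\quad f'=\lceil\Lambda/w'\rceil.
\]
When $\Lambda$ is large, these are legitimate estimates for any drone, with borders outside $[0,P]$. As $\Lambda\to\infty$,
\[
h-c(h;A,B)=\frac{p(f'-h)+q(f+h)}{f+f'}\longrightarrow\frac{wp+w'q}{w+w'},
\]
which is the point where $\alpha$ and $\beta$ cross. Also $h-c(h;C_R,B)\to 0$, so we take $Y_R=0$. We fix $\Lambda$ last, large enough that all errors are below $\mu^{-16}$. It therefore suffices to find affine functions with the right crossings. We may also use constant functions, provided that we never need to cross two of them, since they can be given an arbitrarily small slope.

\medskip\noindent\emph{The cluster.}
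Fix a nonnegative $C^2$ function $\varphi$ with $\varphi(z)=e^z$ for $z\le0$ and $\varphi(z)=0$ for $z\ge1$. Define
\begin{gather*}
y_s=N+3s+\tfrac45-\tfrac P2-\eps s,\qquad
\Pi(s)=\int_{-\infty}^s\bigl(\varphi(\eta\theta)-\varphi(-\eta\theta)\bigr)\,d\theta,\\
\alpha_s(y)=\Pi(s)+\frac{\varphi(\eta s)}{8/5}(y-y_s),\qquad
\beta_t(y)=\Pi(t)+\frac{\varphi(-\eta t)}{7/5-\eps}(y_t-y).
\end{gather*}
Fix $k\le K$ and let $t=s+k$. Substitution shows that $\alpha_s$ and $\beta_t$ cross at $y_s+8k/5-F(s)/D(s)$, where
\begin{align*}
F(s)&=\int_0^k\bigl(\varphi(\eta s)-\varphi(\eta(s+\theta))+\varphi(-\eta(s+\theta))-\varphi(-\eta(s+k))\bigr)\,d\theta,\\
D(s)&=\frac{\varphi(\eta s)}{8/5}+\frac{\varphi(-\eta(s+k))}{7/5-\eps}.
\end{align*}
Treat $s$ as a real variable and write $g=e^{-\eta|s|}$. The function $\varphi(z)$ and its first two derivatives are $O(e^{-|z|})$, and $\eta K=o(1)$. Hence
\[
F=O(K^2\eta g),\qquad F'=O(K^2\eta^2g),\qquad D=\Omega(g),\qquad D'=O(\eta g).
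\]
It follows that $F/D=O(\mu^{-5})$ and $(F/D)'=O(\mu^{-16})$. This gives (\ref{eq:cluster}) and (\ref{eq:X}), with $X=P/2+\eps s+F/D$.

\medskip\noindent\emph{The reserve.}
For $t\le t_{R-1}$ we have $\eta t\le-1$, so $\beta_t$ is the constant $\Pi(t)=e^{\eta t}/\eta$. For $r<R$, represent $C_r$ by the function $\omega_r(y-p_r)$, where $\omega_r=e^{\eta(t_r-1/2)}/(\eta N)$. It crosses $\beta_t$ at
\[
Y_r(t)=p_r+Ne^{\eta(t-t_r+1/2)}.
\]
By the choice of $L$, this is at most $p_r+1$ when $t\le t_{r-1}+K$. Properties (iii) and (iv) follow from (\ref{eq:sizes}).

\medskip\noindent\emph{The marks.}
If $t$ is marked for round $j$, replace $\beta_t$ by $\Pi(t)+w'(y_t-y)$, where
\[
w'=\frac{\mu\omega_j-\Pi(t)}{y_t-p_j-\mu}.
\]
Since $\Pi(t)\le\omega_j$, we have $0<w'\le2\mu\omega_j/N$. Now $Y_j(t)=p_j+\mu$, which gives (ii). For $j<r<R$ we have $\beta_t(p_r)>0$ and $\beta_t(p_r+\mu)\le\mu\omega_j\le\mu\omega_r$, which gives (i). Properties (iii) and (iv) remain true.

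We must check that the cluster hardly notices the change. We have $\omega_j=O(e^{\eta t}/\eta)$, while for $t-K\le s\le t$ the slope of $\alpha_s$ is $\Omega(e^{\eta t})$. The old crossing of $\alpha_s$ and $\beta_t$ is within $O(K)$ of $y_t$. So it moves by $O(K\mu/(\eta N))=O(\mu^{-16})$, as (\ref{eq:cluster}) allows.

Finally, $\Pi$ is even. For $\eta s\ge1$, the function $\alpha_s$ is the constant $e^{-\eta s}/\eta$, and the slope of $\beta_s$ has order $e^{-\eta s}$. The last two steps can therefore be repeated in mirror image, where they alter only functions $\alpha_s$ with $s\ge L$.
\end{proof}

\section{The lower bound}
\label{sec:lower}

We now place drones $1,\dots,N-3S$. All of them start with the right estimate $B_{t_0}$.
\begin{itemize}
\item For $1\le r\le R$, one drone starts at $-p_r$, moving right, with left estimate $C_r$. In particular, drone 1 starts at $0$ with the correct left estimate.
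\item At each of the points $\mu/2,\,3\mu/2,\,5\mu/2,\dots$ below $P/2-1$, one drone starts moving left. Its left estimate is that of the nearest drone of the first kind to its right, or $C_0$ if there is none.
\item The others form a block at $P/2-1$, moving left, with left estimate $C_0$.
\end{itemize}
There are at most $\mu$ drones of the first two kinds, and those of the first kind have indices at most $4R$. The drones to the right of the cluster are placed in mirror image.

The two halves can affect each other only through drone $N+2$, which belongs only to teams with $-K\le s\le t\le K$. We analyze the left half for as long as these teams have not been disturbed from the right, and we will find that it does not disturb them before its own last event, $O_R$. The analysis uses only Lemmas~\ref{lem:basic}, \ref{lem:schedule}, \ref{lem:cut}, and \ref{lem:estimates}, and the fact that the indices in the cluster are within $3S+3$ of $N$. So it applies equally to the right half, and both analyses are valid until the earlier of the two last events. The labels (i)--(iv) refer to Lemma~\ref{lem:estimates}.

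The left estimates always appear in the order $C_R,\dots,C_0,A_{-S},\dots$ from left to right, although some may vanish. The \emph{head} of $C_r$ is the rightmost drone holding it, and $I_r$ is the index of that drone. The \emph{leader} is the rightmost drone holding any $C_r$. These roles are handed on at meetings.

At first the leader moves left along the line $v=V_0$, where $V_0=P/2-1$. By (iv) its block does not break up. All drones holding $C_0$ move left, so there are no events among them. Let $O_1$ be the first meeting of the leader's block. We will define later events $O_j$, at positions $x_j$, and prove the following statement by induction for $1\le j\le R$.

\begin{quote}
$H(j)$: At $O_j$ the leader's block, moving left along $v=V_{j-1}$ with estimates $C_{j-1}$ and $B_{t_{j-1}}$, meets the head of $C_j$. None of $C_j,\dots,C_R$ has vanished, and $x_j\le30\mu j-p_j$. The drones to the right of the leader are moving as in Lemma~\ref{lem:cut}, with the latest cut at some $Z(s_{j-1},t_{j-1})$.
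\end{quote}
Note that $H(j)$ implies $x_j\le33\mu R<P/6$. \emph{Round} $j$ lasts from $O_j$ to $O_{j+1}$, and round 0 ends at $O_1$. For the next five lemmas, fix $0\le j<R$, assume $H(1),\dots,H(j)$, and consider the run up to the end of round $j$.

\begin{lemma}
\label{lem:trip}
Let $j\ge1$. From $O_j$ the leader travels right until it acquires $B_{t_j}$, within distance $1$ of $P/2$. Before reaching $P/2-1$ it meets strays $t_{j-1}+1,t_{j-1}+2,\dots$ at intervals of at most $1/2$, and all of these have $t\le t_{j-1}+K$. On acquiring $B_{t_j}$ its whole block turns left, along a line $v=V_j$ with
\[
P/2\le V_j-V_{j-1}\le P+2,
\]
and the cluster is cut at some $Z(s_j,t_j)$. The block continues left without losing a drone until it meets a drone that does not hold $C_j$. We call that meeting $O_{j+1}$.
\end{lemma}

\begin{proof}
Let $i\ge N-3S$ be the leader. While it holds $C_j$ and $B_t$ with $t<t_j$, (iii) gives $c(i-2)>P$, so drones $i-1$ and $i$ keep moving right. Thus the leader follows a line $u=U$. The drones to its right have $u<U$, so nothing on or behind that line can affect them, and they continue as in Lemma~\ref{lem:cut}.

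The strays travel along the lines $v=v(Z(s_{j-1},t))$. By Lemma~\ref{lem:schedule} these values increase in steps of at most 1, and the first is at most $V_{j-1}+1$. (For $j=1$ the first is $V_0+9/10+o(1)$.) Since generation $K$ is not reached, every stray has $t<s_{j-1}+K\le t_{j-1}+K+1$. In particular, $B_{t_j}$ is still inside the cluster when the leader reaches it. The bounds on $V_j-V_{j-1}$ follow, because this difference is twice the distance traveled. They also show that all our times are at most $P/2+R(P+2)<K/20$, as Section~\ref{sec:cluster} requires.

Let $Z(s_j,t_j)$ be the last break-up of a team holding $B_{t_j}$ before this meeting. The new leader is the drone just to the left of that break, and $V_j=v(Z(s_j,t_j))$. By (iv), all the common endpoints in its block are negative, and this remains true when the block absorbs other drones holding $C_j$. So the block moves left intact. The drones to its right have had no contact with it since $Z(s_j,t_j)$, so they move as though the cluster had been cut there.
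\end{proof}

Right estimates reach the holders of the reserve only through the leader, and $C_r$ vanishes at $O_{r+1}$. So a drone holding $C_r$ and $B_t$ always has $t\le\min(t_r,t_j)$. In this range, (i) and (iii) give
\begin{equation}
\label{eq:drop}
Y_r(t)\ge p_r,\qquad Y_r(t)-Y_r(t')\le\mu\qquad(r\ge1,\ t\le t').
\end{equation}
The second inequality will guarantee that the trickle has no long gaps. A \emph{flight} of drone $i$ is a maximal time interval in which it moves right and is not together with drone $i+1$.

\begin{lemma}
\label{lem:flight}
Every flight of a drone holding a reserve estimate lasts at most $\mu+3$.
\end{lemma}

\begin{proof}
We use downward induction on the index $i$ of the drone. If it is the leader, its flight lasts at most 3, by Lemma~\ref{lem:trip}. Otherwise, go back to the time when $i$ and $i+1$ last parted, or to time 0 if they have never met. Let $G$ be the distance between them then. Since that time, drone $i+1$ has made a single run to the right, of some length $\rho\ge0$, possibly followed by a run to the left. As drone $i$ has not passed it, the flight lasts at most $G/2+\rho$.

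Suppose they parted, holding $C_r$ and $B_t$. Then $G=0$ and $r\ge1$, and the run began at or to the right of $c(i-1;C_r,B_t)$. If drone $i+1$ was never together with $i+2$ during the run, the induction hypothesis bounds $\rho$. Otherwise they stayed together to the end of the run, which is therefore at or to the left of $c(i+1;C_r,B_{t'})$ for some $t'\ge t$. By (\ref{eq:drop}), $\rho\le\mu+2+o(1)$.

If they have never met, then $G\le\mu$, and $\rho=0$ unless drone $i+1$ started at some $-p_r$. In that case it meets drone $i+2$ at time $\mu/4$. If it does not turn then, it turns by $c(i+1)\le 4R-p_r+o(1)$. Either way, $\rho\le\mu/2$.
\end{proof}

The next lemma says that a reserve estimate can get far from its starting point only by spreading to many drones.

\begin{lemma}
\label{lem:head}
For $r\ge1$, the position of the head of $C_r$ is at most $I_r-p_r+\mu+4$. When the head is moving left, it is together with its left neighbor.
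\end{lemma}

\begin{proof}
Suppose the head $i$ is moving right. It began this run either at time 0 at $-p_r$, or at an event at a position at most $c(i)\le i-p_r+o(1)$. It has been in flight ever since, for otherwise drone $i+1$ would hold $C_r$. Now apply Lemma~\ref{lem:flight}.

A drone cannot turn left and remain the head. So a head that is moving left has done so ever since it took over from a head that was moving right and had a smaller index. This gives the bound. It left that meeting together with its left neighbor, and they stay together until it turns.
\end{proof}

\begin{lemma}
\label{lem:single}
Let $1\le r<R$. If the head of $C_{r+1}$ meets a block holding $C_r$ and $B_t$ with $t\le t_{r-1}+K$, then that block is a single drone, and it is not the head of $C_r$.
\end{lemma}

\begin{proof}
Let $i=I_{r+1}$ just before the meeting, which is at $x$. Since $p_{r+1}=p_r+3\mu$, Lemma~\ref{lem:head} gives $x\le i-p_r-2\mu+4$. If the block contained drones $i+1$ and $i+2$, then (i) would give $x\ge c(i+1;C_r,B_t)\ge i-p_r-\mu$, which is impossible. The last claim follows from the second part of Lemma~\ref{lem:head}.
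\end{proof}

In round $j$ the hypothesis on $t$ holds for every $r>j$. So none of $C_{j+1},\dots,C_R$ vanishes, and the drone met at $O_{j+1}$ is the head of $C_{j+1}$. It remains to bound $x_{j+1}$. The leader sweeps up on the order of $\mu^2$ drones on its way to the cluster, and the crucial point is that only $O(\mu)$ drones get through to the reserve.

\begin{lemma}
\label{lem:count}
Let $j\ge1$. As long as the head of $C_{j+1}$ has $v<V_j-4$, we have $I_{j+1}\le30\mu j+27\mu+3$.
\end{lemma}

\begin{proof}
We consider only events with $v<V_j-4$, which no other events can influence. In this region the leader is to the left of $P/2-1$. So every $B_t$ held together with $C_j$ has $t\le t_{j-1}+K$, and Lemma~\ref{lem:single} applies with $r=j$.

Let $\tau_1$ be the moment just after the leader meets stray $t_{j-1}+1$, which is marked. Let $h+1$ be the leftmost drone in the leader's block at that moment. If this drone has moved right since time 0, then $h<4R$. Otherwise it has moved right since it parted from drone $h$, at a position at least $c(h-1)\ge h-2-p_j-\mu$. It is now at or to the left of $x_j+1/2$. In both cases $H(j)$ gives
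\begin{equation}
\label{eq:h}
h\le30\mu j+\mu+3.
\end{equation}
Up to time $\tau_1$ we have $I_{j+1}\le h$.

Call it a \emph{loss} when some drones leave the leader's block. They always leave as one block moving left. We claim that there are at most $26\mu$ losses after $\tau_1$. Just after the leader meets a marked stray at $x$, all the common endpoints in its block are at least $x$. By (ii), with an unmarked estimate they are all at least $x+\mu-2$. By Lemma~\ref{lem:schedule}, the leader travels only $(1/25+o(1))\mu$ between marked strays. So there are no losses under unmarked estimates. A marked estimate causes at most one loss when it is acquired. It causes at most one more while it is held, since it is held for a distance of at most $1/2$ and the endpoints are $1+o(1)$ apart. In a distance of $P/2=\mu^2/2$ the leader meets at most $13\mu$ marked strays, and the claim follows.

A single loss may contain about $\mu$ drones, but we now show that it contributes at most one to $I_{j+1}$. The \emph{wake} is the set of drones that hold $C_j$ and are not in the leader's block. At time $\tau_1$, give a token to each of the $h-I_{j+1}$ drones in the wake. At each later loss, give one new token to the departing block. We maintain the following invariant: in the wake, a block moving left has at least one token, and a block of $e$ drones moving right has at least $e-1$.

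When a block moving left releases its last drone, that drone needs no token. When a block moving right releases its first drone, it can spare one. Suppose a block of $e$ drones moving right meets a block moving left. Between them they have at least $e$ tokens. If the second block is a single drone, then $e$ tokens suffice however the $e+1$ drones divide. If it has two or more drones, then its estimates do not change, since both blocks hold $C_j$. Its last common endpoint is still at or to the left of the meeting point, so all the drones go left, except possibly the last, and one token suffices.

Finally, by Lemma~\ref{lem:single}, each increase in $I_{j+1}$ is an increase by one, and it removes from the wake a single drone moving left, along with a token. So $I_{j+1}$ never exceeds $h$ plus the number of losses. Now use (\ref{eq:h}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
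Before $O_1$ we have $I_1\le\mu$, so Lemma~\ref{lem:head} gives $x_1\le2\mu+4-p_1$. This proves $H(1)$. For $j\ge1$, the head of $C_{j+1}$ moves right a total distance of 2 while its value of $v$ goes from $V_j-4$ to $V_j$. By Lemmas~\ref{lem:head} and~\ref{lem:count},
\[
x_{j+1}\le(30\mu j+27\mu+3)-p_{j+1}+(\mu+4)+2\le30\mu(j+1)-p_{j+1}.
\]
Together with Lemma~\ref{lem:trip} and the remark after Lemma~\ref{lem:single}, this proves $H(j+1)$.

We may assume that the left half is the first to reach its last event. By Lemma~\ref{lem:trip}, $O_R$ occurs at time $V_{R-1}-x_R\ge(R-1)P/2$. The leader then holds the incorrect estimate $B_{t_{R-1}}$, so at no earlier time were all the estimates correct. It is to the left of $P/6$, whereas its index is $(1/2+o(1))n$ and its true interval lies near $P/2$. So the drones were not synchronized at any earlier time either. In the original units the time is at least $(R-1)/2$, which exceeds $n^{1/31}/500$ for large $n$.
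\end{proof}

\section{Conclusions}

With inertial tie-breaking, or with the choice left nondeterministic, the worst-case length of phase 1 lies between $n^{1/31}/500$ and $n+1$ for large $n$. The uniform bound sought in \cite{kbh,dhk,avd} therefore does not exist for these readings of the algorithm, although the small change in Theorem~\ref{thm:repair} restores it. The example depends on the $+1$ terms that are dropped in the simplified calculation of \cite[Section 5]{avd}. Without them a drone's estimated interval has length zero, and the ties that drive the cluster cannot occur.

We have not determined the true exponent. Our argument also says nothing about estimates of moderate size, or about rules that ignore the middle drone's direction, such as always sending it to the right. Inertia is used only in Lemma~\ref{lem:schedule}, so extending the lower bound to another rule is mainly a matter of finding another cluster. We have not found one, and it is possible that the choice of tie-breaking rule alone separates polynomial from polylogarithmic convergence.

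\begin{thebibliography}{9}

\bibitem{avd}
Jeremy Avigad and Floris van Doorn.
\newblock Progress on a perimeter surveillance problem.
\newblock arXiv:2008.04262, 2020.

\bibitem{dhk}
Jennifer A. Davis, Laura R. Humphrey, and Derek B. Kingston.
\newblock When human intuition fails: using formal methods to find an error in the ``proof'' of a multi-agent protocol.
\newblock In \emph{Computer Aided Verification (CAV 2019)}, pages 366--375. Springer, 2019.

\bibitem{gdh}
David Greve, Jennifer Davis, and Laura Humphrey.
\newblock A mechanized proof of bounded convergence time for the Distributed Perimeter Surveillance System (DPSS) Algorithm A.
\newblock ACL2 Workshop, 2022. arXiv:2205.11697.

\bibitem{kbh}
Derek Kingston, Randal W. Beard, and Ryan S. Holt.
\newblock Decentralized perimeter surveillance using a team of UAVs.
\newblock \emph{IEEE Transactions on Robotics}, 24(6):1394--1404, 2008.

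\end{thebibliography}

\end{document}
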